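# Which Bayesian Network Structures Can Be Explained Efficiently?

Claude

*Autonomous unpublished manuscript*

## Abstract

For abductive and for contrastive explanations one can ask to confirm an explanation, to find any, to find a smallest, to count them, or to list them. We determine on which graphs each of these ten problems is tractable for two-class Bayesian network classifiers with positive probability tables. Three graph parameters govern them, and none is the treewidth of the network.

Fix a bound $q\ge 3$ on the number of states, and assume the non-uniform Exponential Time Hypothesis. Then a problem can be solved on a class of graphs in time quasi-polynomial in the input if and only if its parameter is polylogarithmic on that class. For networks of bounded treewidth, and for nine of the problems, this sharpens to: polynomial time if and only if the parameter is logarithmic. If the number of states is unrestricted and $\mathrm{FPT}\ne\mathrm{W}[1]$, we obtain a polynomial-time dichotomy for five of the problems on every recursively enumerable class of bounded in-degree. The condition $q\ge3$ cannot be dropped.

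# 1 Introduction

Decisions made by a computer increasingly have to be justified to the people they affect. Two kinds of justification come with a guarantee. An abductive explanation names observations that force the prediction, and a contrastive explanation names observations whose change can overturn it.

Van ter Beek [2] distinguishes five computational problems for each kind and shows that most are hard for Bayesian networks. Some remain hard where inference takes polynomial time. He also gives an algorithm for a restricted family of singly connected binary networks. This leaves a basic question open: *given the graph of a classifier, can we explain its predictions efficiently, whatever its probabilities are?* For inference the corresponding question is answered by treewidth [3, 14]. Here we answer it for explanation, for classifiers with two classes and positive tables whose other nodes may have three or more states.

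We derive two undirected graphs from the network. The *hidden graph* records which relevant hidden nodes share a probability table. The *evidence graph* joins two evidence nodes if they influence the prediction through the same table or the same connected group of hidden nodes. Let $t$ be the treewidth of the hidden graph. For the evidence graph, let $w$ be its treewidth, $\ell$ the largest number of neighbours of a connected set, and $n$ its number of nodes. Each problem has its own parameter $\kappa$.

| Problem | Contrastive | Abductive |
|---|---|---|
| confirmation | $\max(t,w)$ | $\max(t,w)$ |
| any | $\max(t,w)$ | $\max(t,w)$ |
| smallest | $\max(t,w)$ | $\max(t,\ell)$ |
| number | $\max(t,n)$ | $\max(t,n)$ |
| all | $\max(t,n)$ | $\max(t,n)$ |

*Table 1: the parameter $\kappa$ of each problem. For classification alone it is $t$.*

Every problem can be solved in time $N^{O(\kappa+1)}$ on inputs of length $N$. Our main contribution is the converse. **Every single graph** with large $\kappa$ can encode satisfiability for formulas with $\kappa^{\Omega(1)}$ clauses, using three states per node. Under standard complexity assumptions, this gives the three dichotomies stated in the abstract (Theorems 8–10).

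The obstacle is that a reduction may not alter the given graph. It cannot add a node, reverse an arc or attach an observation, and all its tables must be normalised. Theorem 1 removes this obstacle. It shows that a single spare state per node lets any directed graph add up unnormalised local models and compare the sum with a threshold.

Chapters 2 and 3 cover existing work and notation. Chapter 4 proves Theorem 1. Chapter 5 gives lower bounds and algorithms, and Chapter 6 combines them.

# 2 Existing work

## 2.1 Complexity assumptions

The Exponential Time Hypothesis (ETH) states that 3-SAT has no subexponential algorithm [12]. We use the non-uniform version in the following form.

**Non-uniform ETH.** There is a $\gamma>0$ such that, for all large $m$, every circuit deciding satisfiability of 3-CNF formulas with at most $m$ clauses has size at least $2^{\gamma m}$.

We rely on three known facts. A *model* of a graph $P$ in another graph assigns disjoint connected *branch sets* to the nodes of $P$, such that adjacent nodes have adjacent branch sets.

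**Fact A.** For some $c>0$, every graph of treewidth $k$ has a grid minor of side $\Omega(k^c)$ [4]. A planar graph with $p$ nodes and degree at most three has a model in a grid of side $O(p)$, computable in polynomial time [20]. Independent Set is NP-complete on such planar graphs [9].

By contracting $2\times2$ subgrids first, we may assume that all branch sets have at least two nodes.

**Fact B.** Let $\mathcal G$ be a recursively enumerable class of graphs of unbounded treewidth. Consider binary constraint satisfaction instances $I$ with constraint graph $P\in\mathcal G$. For computable $f$, they cannot be solved in time $f(P)\|I\|^{O(1)}$ unless $\mathrm{FPT}=\mathrm W[1]$ [10]. They cannot be solved in time $f(P)\|I\|^{o(\mathrm{tw}(P)/\log \mathrm{tw}(P))}$ unless ETH fails [16].

**Fact C.** 3-SAT with $m$ clauses reduces in polynomial time to Subset Sum, and to Subset Product, with at most $8m$ positive integers.

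This is the textbook reduction. Use one coordinate per variable and one per clause. Each literal gives a vector with a 1 at its variable and at each clause containing it. Each clause gives two copies of its unit vector. The target is 1 at variables and 3 at clauses. Read the coordinates as decimal digits, or as exponents of distinct primes.

## 2.2 Treewidth

Chandrasekaran et al. [3] and Kwisthout et al. [14] show that small treewidth is necessary for efficient inference. Our use of grid minors and advice follows [3].

Eliminating hidden nodes before optimising is the constrained elimination of Park and Darwiche [18]. Our evidence graph is an analogue of the graph that Chen and Mengel [5] use to classify counting for conjunctive queries. These works do not treat explanations.

## 2.3 Explanation

Abductive explanations for Bayesian network classifiers are due to Shih et al. [19], and their duality with contrastive explanations to Ignatiev et al. [11]. Known tractable cases include:

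- naive Bayes classifiers [15];
- robust classification when all nodes other than the class are features, by variable elimination [1];
- binary polytrees, through the 2U algorithm for credal networks [8].

Chubarian et al. [6] study fully observed classifiers of bounded treewidth. Zhang and Darwiche [22] compile general classifiers in time exponential in a width that can grow with the number of features. Cooper and Marques-Silva [7] characterise tractability by the kind of local functions a classifier uses, rather than by its graph.

Mauá et al. [17] prove that inference in ternary credal trees is NP-hard. Our Subset Product reduction is a variant of their gadget. The hardness results in [2] and [17] use graphs built for the reduction. To our knowledge, no earlier result shows for an arbitrary graph that it is hard to explain, or characterises the tractable graphs.

# 3 Notation

A **structure** $\mathcal S=(G,E,H)$ consists of a directed acyclic graph $G$, a set $E$ of evidence nodes and a hypothesis node $H\notin E$. All other nodes are **hidden**.

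| Symbol | Meaning |
|---|---|
| $V_G$ | The nodes of $G$. |
| $\mathrm{fam}(V)$ | The node $V$ together with its parents. |
| $\Vert\mathcal S\Vert$ | The size $\sum_V 2^{\vert\mathrm{fam}(V)\vert}$ of the structure. |
| $q$ | A bound on the number of states of a node. |
| $N$ | The length of the input in bits. |
| $x,e$ | Assignments to $E$; $e$ is the observed one. |

**Assumption 1.** The node $H$ has states $T$ and $F$, and every other node has at least two states. Tables are listed in full and have positive rational entries, so $N\ge\|\mathcal S\|$. The classifier predicts $T$ on $x$ if $\Pr(T\mid x)>1/2$, and $F$ otherwise.

Positivity makes the prediction well defined for every $x$.

# 4 Inference & Classification

## 4.1 Units

Delete from $G$ every node that is neither in $E\cup\{H\}$ nor an ancestor of such a node. Then delete every arc that leaves a node of $E\cup\{H\}$, as in evidence absorption [21]. Call the result $D$. In $D$ every hidden node has an outgoing arc, and no other node has one. Parents, children and families always refer to $G$.

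**Definition 4.1.** A **unit** is a weakly connected component of $D$ that contains $H$ or a child of $H$. For a unit $U$, let $Z_U$ be its set of hidden nodes. Its **boundary** is $\partial U=E\cap\bigcup_{V\in U}\mathrm{fam}(V)$.

**Definition 4.2.** The **hidden graph** $M$ has node set $\bigcup_U Z_U$. Two nodes are adjacent if both lie in $\mathrm{fam}(V)$ for some node $V$ of a unit. The **evidence graph** $\Gamma$ has node set $E^*=\bigcup_U\partial U$. Two nodes are adjacent if they lie in a common boundary.

Put $t=\mathrm{tw}(M)$, with $t=0$ if $M$ is empty. Put $w=\mathrm{tw}(\Gamma)$, $n=|E^*|$ and $b=\max_U|\partial U|$. Let $\ell$ be the maximum, over nonempty connected sets $R$ of $\Gamma$, of the number of nodes outside $R$ that are adjacent to $R$.

**Assumption 2.** All structures have $n\ge2$.

This excludes only classifiers that depend on at most one observation. We record three properties.

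**Connectivity.** If $Z_U$ is empty, then $U$ is a single node. Otherwise the family of every node of $U$ contains a node of $Z_U$, and $M[Z_U]$ is connected. Indeed, if a path in $D$ passes through a node that is not hidden, its two neighbours on the path are hidden parents of that node.

**Inequalities.** We have $b-1\le w\le\ell\le n$. The first holds because boundaries are cliques of $\Gamma$. For the second, order a component of $\Gamma$ so that every prefix is connected. Let bag $i$ contain node $i$ and the outside neighbours of the first $i$ nodes. These bags form a path decomposition of width at most $\ell$.

**Factorisation.** Define
$$W_U(h,x)=\sum_{z}\ \prod_{V\in U}\Pr(V\mid \text{parents of }V),$$
where $z$ ranges over the assignments to $Z_U$ and the tables are evaluated at $(h,x,z)$. Deleted nodes sum out to 1, and components of $D$ that are not units do not involve $H$. Hence
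$$\frac{\Pr(T\mid x)}{\Pr(F\mid x)}=\prod_U\lambda_U(x),\qquad \lambda_U(x)=\frac{W_U(T,x)}{W_U(F,x)}. \tag{1}$$
Each $\lambda_U$ depends only on $\partial U$, so nodes outside $E^*$ never affect the prediction.

## 4.2 The classifiers that a structure can express

Give every node other than $H$ the **live** states $0,\dots,d-1$, where $d\ge2$, and one further state $\bot$. In each unit choose a **reader**. This is $H$ if the unit contains $H$, and a child of $H$ otherwise.

**Definition 4.3.** A **weighting** of $U$ gives each $V\in U$ an integer-valued function $\psi_V$ on the live assignments to $\mathrm{fam}(V)\setminus\{H\}$. These functions are nonnegative, except possibly at the reader. The resulting **score** is
$$g_U(x)=\sum_{z\text{ live}}\ \prod_{V\in U}\psi_V(x,z)$$
if $x$ is live on all of $\partial U$, and $g_U(x)=0$ otherwise.

**Theorem 1.** Given a structure, a weighting of each unit and an integer $\theta$, one can construct a network on that structure that predicts $T$ on $x$ exactly when $\sum_U g_U(x)\ge\theta$. The time is polynomial in the input and in $\sum_V(d+1)^{|\mathrm{fam}(V)|}$.

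*Proof.* We first write the table entries as polynomials in a formal variable $\varepsilon$. A flow determines their exponents, in such a way that a unit contributes only when all of it is live.

**Transformation.** Let $s$ be one more than the number of arcs of $D$. For each arc, send one unit of flow along a directed path in $D$ that starts with this arc and ends at a sink. Let $\varphi(V)$ be the outflow of $V$ minus its inflow. Then $\varphi(V)\ge1$ for hidden $V$, and $\varphi(V)\ge-(s-1)$ for all $V$.

Call $L\subseteq U$ **closed** if it contains all hidden parents of its members. No arc of $D$ enters a closed set. So $\varphi(L)=\sum_{V\in L}\varphi(V)$ is the flow leaving $L$. Since $U$ is connected and every arc carries flow,
$$\varphi(\emptyset)=\varphi(U)=0,\qquad \varphi(L)\ge1\ \text{ for every other closed }L. \tag{2}$$

Let $U_0$ be the unit containing $H$. Put $a(V)=\varphi(V)$ in $U_0$, and $a(V)=(s+1)\varphi(V)$ in the other units. Put $B=s(s+1)$, so that $B+a(V)\ge s+1$.

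For the reader $V$ of a unit other than $U_0$, put
$$\psi^T_V=\varepsilon^s\max(\psi_V,0),\qquad \psi^F_V=\varepsilon^s\max(-\psi_V,0).$$
For every other node $V\neq H$ of a unit, put $\psi^T_V=\psi^F_V=\psi_V$.

Let $\iota_V$ be 1 if all parents of $V$ other than $H$ are live, and 0 otherwise. A product containing $\iota_V=0$ is read as 0. With $h$ denoting the state of $H$, the tables are as follows.

- A hidden node $V$ of a unit takes each live state with probability $\iota_V\varepsilon^{a(V)}\psi_V^h$.
- An evidence node $V$ of a unit takes each live state with probability $\varepsilon^B(1+\iota_V\varepsilon^{a(V)}\psi_V^h)$.
- In both cases $\bot$ receives the remaining probability.
- The node $H$ takes states $T$ and $F$ with probabilities $(2+\eta)/4$ and $(2-\eta)/4$, where
$$\eta=\varepsilon^s(\tfrac12-\theta)+\iota_H\varepsilon^{s+a(H)}\psi_H .$$
- Nodes outside the units have uniform tables.

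Only readers use the state of $H$, and they are children of $H$. So these tables respect $G$. Note also that $s+a(H)\ge1$.

**Correctness.** Fix $x$, and let $k_U$ be the number of evidence nodes in $U$ that are live in $x$.

**Lemma 1.1.** For $U\ne U_0$ we have $\lambda_U(x)=1+\varepsilon^s g_U(x)+O(\varepsilon^{s+1})$.

*Proof.* Expand $W_U(h,x)$ by choosing $z$ and, for each live evidence node, one of the two summands in its table entry. For a nonzero term, let $L$ contain the live hidden nodes and the evidence nodes whose second summand was chosen. Every $V\in L$ has $\iota_V=1$, so $L$ is closed.

A node in state $\bot$ contributes a factor $1+O(\varepsilon^{s+1})$. The term therefore equals
$$\varepsilon^{Bk_U}\,\varepsilon^{(s+1)\varphi(L)}\Big(\prod_{V\in L}\psi_V^h\Big)\big(1+O(\varepsilon^{s+1})\big).$$

Exactly one term has $L=\emptyset$. Terms with $L=U$ occur only if $x$ is live on $\partial U$, and then they range over the live $z$. By (2), all other terms are $O(\varepsilon^{Bk_U+s+1})$. Hence
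$$W_U(h,x)=\varepsilon^{Bk_U}\big(1+\varepsilon^s g_U^h(x)+O(\varepsilon^{s+1})\big),$$
where $g_U^T$ and $g_U^F$ are the scores obtained from the positive and negative part of the reader's function. Since $g_U^T-g_U^F=g_U$, the claim follows. ∎

**Lemma 1.2.** We have $\lambda_{U_0}(x)=1+\varepsilon^s\big(g_{U_0}(x)+\tfrac12-\theta\big)+O(\varepsilon^{s+1})$.

*Proof.* Let $p(z)$ be the product of the table entries of $U_0\setminus\{H\}$. It does not depend on $h$. Put
$$A_0=\sum_z p(z),\qquad A_1=\sum_z p(z)\,\iota_H\varepsilon^{a(H)}\psi_H .$$
Expand both sums as before. Nodes in state $\bot$ now contribute $1+O(\varepsilon)$.

The terms of $A_0$ correspond to closed sets without $H$. Among these only $\emptyset$ has $\varphi(L)=0$. The terms of $A_1$ correspond to closed sets containing $H$. Among these only $U_0$ has $\varphi(L)=0$. Thus
$$A_0=\varepsilon^{Bk_{U_0}}(1+O(\varepsilon)),\qquad A_1=\varepsilon^{Bk_{U_0}}\big(g_{U_0}(x)+O(\varepsilon)\big).$$
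Finally, $\lambda_{U_0}=(2+y)/(2-y)$ with $y=\varepsilon^s(\tfrac12-\theta+A_1/A_0)$. ∎

Multiplying gives
$$\prod_U\lambda_U(x)=1+\varepsilon^s\Big(\sum_Ug_U(x)-\theta+\tfrac12\Big)+O(\varepsilon^{s+1}).$$
The coefficient of $\varepsilon^s$ is never zero. Consider the polynomial
$$\Delta_x(\varepsilon)=\prod_UW_U(T,x)-\prod_UW_U(F,x).$$
Its lowest nonzero coefficient is positive exactly when $\sum_Ug_U(x)\ge\theta$.

**Polynomial.** Put $C=4(d+1)(1+|\theta|+\max|\psi|)$ and $C'=((d+1)C)^{|V_G|}$. The absolute values of the coefficients of any table entry sum to at most $C$. The coefficients of $\Delta_x$ lie in $\frac18\mathbb Z$, and their absolute values sum to at most $2C'$.

Take $\varepsilon=1/(32C')$. Then every entry is a probability, and for every $x$ the value $\Delta_x(\varepsilon)$ has the sign of the lowest nonzero coefficient. All exponents are polynomial in $|V_G|$, so the entries have polynomial length.

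It remains to make the entries positive. Let $Q$ be the product of the denominators of all entries. The nonzero number $\Pr(T,x)-\Pr(F,x)$ has absolute value at least $1/Q$. Mix every conditional distribution with the uniform one, giving the latter weight $1/(4|V_G|Q)$. This moves the joint distribution by at most $1/(4Q)$ in total variation, so no sign changes. □

## 4.3 Useful scores

The formulas below describe scores on live assignments.

**Lemma 2.** For every unit $U$, the following functions are scores.

(a) Any sum $\sum_{j<d}\alpha_j\prod_{X\in\partial U}f_{X,j}(x_X)$, with integers $\alpha_j$ and nonnegative integer functions $f_{X,j}$.

(b) The sum over live $z$ of any product of nonnegative integer functions on the nodes and edges of $M[Z_U]$.

*Proof.* For (b), place each function in a family containing its arguments.

For (a), suppose first that $Z_U$ is empty. Then the only node of $U$ is the reader, and we give it the whole function. Otherwise, let each $\psi_V$ vanish unless the hidden nodes of $\mathrm{fam}(V)$ share a state $j$. By connectivity, $j$ is then the same throughout $U$. Place $f_{X,j}$ in one family containing $X$, and place $\alpha_j$ at the reader. □

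A single product can imitate a linear function.

**Lemma 3.** Let $d=2$, and let the sets $Y_U\subseteq\partial U$ be pairwise disjoint. Let their nodes have integer weights $c_X\ge0$ of total at most $C$, where $C\ge1$ is an integer. With $K=4C^2$ and live $x$,
$$K^{n-|Y_U|}\prod_{X\in Y_U}(K+c_Xx_X)=K^n+K^{n-1}\Big(\sum_{X\in Y_U}c_Xx_X+r_U\Big),$$
where $r_U\ge0$ and $\sum_Ur_U\le\frac12$.

*Proof.* Let $C_U$ be the total weight of $Y_U$. The terms of degree at least two give $r_U\le K\sum_{i\ge2}(C_U/K)^i\le2C_U^2/K$. Now use $\sum_UC_U^2\le C^2$. □

# 5 Contrastive and abductive explanations

## 5.1 Defining the problems

Let $\pi$ be the prediction on $e$. A set $S\subseteq E$ is **sufficient** if $\pi$ is predicted on every $x$ that agrees with $e$ on $S$. An **abductive explanation** is a minimal sufficient set. A **contrastive explanation** is a minimal set $S$ for which $E\setminus S$ is not sufficient.

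**Definition 5.1.** The ten explanation problems.

**Instance:** A network and an assignment $e$. For confirmation, also a set $S$.

**Output:** For the chosen kind of explanation, one of the following:

1. whether $S$ is an explanation;
2. any explanation;
3. an explanation of minimum size;
4. the number of explanations;
5. all explanations.

In cases 2 and 3 the answer may be that none exists. Unlike the formal confirmation problems in [2], ours come with no promise about $S$. Our lower bounds also hold if $\pi$ is supplied.

**Definition 5.2.** We say that **$m$ clauses embed** in a problem on $\mathcal S$ if satisfiability of any 3-CNF formula with at most $m$ clauses can be decided from the answers to at most two instances on $\mathcal S$. In these instances all nodes other than $H$ have three states. The reduction may use advice that depends only on $\mathcal S$. The advice length and the running time are bounded by a fixed polynomial in $\|\mathcal S\|$ and the length of the answers.

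In this chapter all reductions use $d=2$. The networks then have at most $\|\mathcal S\|^2$ table entries.

## 5.2 Confirming or finding an explanation

### 5.2.1 Complexity

One construction serves all ten problems.

**Lemma 4.** Let $d\ge2$. Suppose scores are given for a set $\mathcal U$ of units. Suppose that $\sum_{U\in\mathcal U}g_U(x)\ge\theta$ can hold only if $x$ is live on all their boundaries. Then one instance of any of the ten problems decides whether some live $x$ satisfies this inequality.

*Proof.* From the weightings, compute an integer $\Lambda>|\theta|+\max_x\sum_{U\in\mathcal U}|g_U(x)|$ of polynomial length. Give every other unit the constant score $\Lambda$, and raise the threshold by $\Lambda$ for each of them. Apply Theorem 1. The network predicts $T$ exactly on the $x$ that are live on $E^*$ and satisfy the inequality.

Let $e$ be $\bot$ everywhere, so that $\pi=F$.

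- If no such $x$ exists, there is no contrastive explanation, and $\emptyset$ is the only abductive one.
- Otherwise $E^*$ is the only contrastive explanation, and the abductive ones are its $n\ge2$ singletons.

Each problem distinguishes these cases. For confirmation use $S=E^*$ or $S=\emptyset$, respectively. □

**Theorem 2.** There is a constant $\delta>0$ such that the following holds for every structure and each of the ten problems.

(a) $\lfloor b/8\rfloor$ clauses embed.

(b) If $t$ is large enough, $\lfloor t^\delta\rfloor$ clauses embed. They also embed in classification.

(c) If $w$ is large enough, $\lfloor w^\delta\rfloor$ clauses embed.

*Proof.*

**(a) Transformation.** By Fact C, we may start from a Subset Product instance with at most $b$ numbers $p_i$ and target $P\geq1$. Choose distinct nodes $X_i$ in a boundary $\partial U$ of size $b$. Put $u(x)=\prod_ip_i^{x_{X_i}}$. By Lemma 2(a), $g_U=2Pu-u^2$ is a score. Take $\theta=P^2$.

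**Correctness.** A non-live boundary gives score $0<\theta$. For live $x$, we have $g_U\ge\theta$ exactly when $(u-P)^2\le0$. Lemma 4 applies.

**(b) Transformation.** Choose $U$ such that $M[Z_U]$ has treewidth $t$, and take a grid model in it as advice. By Fact A, for a suitable $\delta$ we can turn the formula into a planar Independent Set instance with a model in $M[Z_U]$. Let the instance have $p$ nodes and target $k\ge1$, and put $\mu=2^{p+1}$. Use the following functions in Lemma 2(b):

- equality on the edges inside each branch set;
- $1-zz'$ on one edge for each pair of branch sets that must be adjacent;
- $\mu^z$ on one node of each branch set;
- $1-z$ on each node outside the model.

Take $\theta=\mu^k$.

**Correctness.** The score is $\sum_I\mu^{|I|}$, summed over the independent sets $I$. It is at least $\theta$ if some $I$ has size $k$. Otherwise it is at most $2^p\mu^{k-1}<\theta$. Lemma 4 applies. Classifying the all-zero assignment in the resulting network gives the same answer.

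**(c) Transformation.** If $b\ge\sqrt w$, use (a). Otherwise, let $J$ be the bipartite graph joining each unit to the nodes of its boundary. Replacing each unit by its boundary turns a tree decomposition of $J$ into one of $\Gamma$. Hence $w+1\le b(\mathrm{tw}(J)+1)$, and so $\mathrm{tw}(J)\ge\sqrt w-1$.

As in (b), obtain an Independent Set instance with $p$ nodes and target $k\ge1$, now with a model in $J$. Each branch set has at least two nodes. It therefore contains a unit, and each of its units has an evidence neighbour in the same branch set.

Let $\mathcal U$ be the set of units in the model. Mark one unit in each branch set. For each edge of the instance, select one edge of $J$ between the two branch sets. Give $U\in\mathcal U$ the score of Lemma 2(a) with
$$f_{X,j}(v)=\begin{cases}[v=j]&\text{if $X$ is in the branch set of $U$},\\ 1-jv&\text{if the edge $UX$ is selected},\\ 1&\text{otherwise.}\end{cases}$$
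Here $[\cdot]$ is the indicator of a condition. Let $\alpha_j=p+1+j$ if $U$ is marked, and $\alpha_j=p+1$ otherwise. Take $\theta=(p+1)|\mathcal U|+k$.

**Correctness.** At most one of the two terms of each score is nonzero. If some score is zero, the total is at most $(p+1)(|\mathcal U|-1)+p<\theta$.

If all scores are positive, then each branch set carries a single bit. The branch sets with bit 1 form an independent set $I$, and the total is $(p+1)|\mathcal U|+|I|$. Every independent set arises from some live $x$ in this way. Lemma 4 applies.

**Polynomial.** In all three cases the weights have polynomial length, and Theorem 1 builds the network in polynomial time. □

### 5.2.2 Algorithm

The matching algorithm is variable elimination applied twice, first to the hidden nodes and then to the odds (compare [1, 18]).

**Theorem 3.** Classification takes time $q^{O(t)}N^{O(1)}$. In time $q^{O(t+w)}N^{O(1)}$ one can test sufficiency, confirm or find an explanation of either kind, and find a smallest contrastive explanation.

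*Proof.* Tree decompositions whose width is within a constant factor of optimal can be found within these bounds [13]. Elimination on $M[Z_U]$ evaluates $W_U(h,x)$ in time $q^{O(t)}N^{O(1)}$. By (1), this gives classification.

Since $|\partial U|\le w+1$, we can tabulate every $\lambda_U$. Each boundary is a clique of $\Gamma$, and so lies in a bag. Dynamic programming therefore maximises or minimises $\prod_U\lambda_U$ with any chosen nodes fixed. All numbers have polynomial length. Comparing the result with 1 tests sufficiency.

Supersets of sufficient sets are sufficient. Minimality can thus be tested by removing single nodes, and greedy removal finds an explanation of either kind.

Finally, let the dynamic program also record how many nodes differ from $e$. This finds a nearest assignment with a different prediction, if there is one. The nodes on which it differs from $e$ form a smallest contrastive explanation. □

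This also answers the general query of [2, Chapter 7], which asks for all $x$ with $\Pr(T\mid x)$ above, or below, a given bound. Assign the evidence nodes one by one, and enter a branch only if its best completion satisfies the bound. The delay between outputs is $q^{O(t+w)}N^{O(1)}$.

## 5.3 Finding the smallest abductive explanation

### 5.3.1 Complexity

**Theorem 4.** On every structure, $\lfloor\ell/16\rfloor$ clauses embed in the problem of finding a smallest abductive explanation.

*Proof.*

**Transformation.** By Fact C, start from Subset Sum with numbers $a_1,\dots,a_k$ and target $A$, where $2k\le\ell$. Put $a_i=0$ for $k<i\le2k$, and put $y_i=ka_i-A$. The instance is positive exactly when some $k$ of the $y_i$ sum to zero. Put
$$\omega=1+\sum_i|y_i|,\qquad c_{i,j}=\omega+(-1)^jy_i\quad(j=0,1).$$
Then $0<c_{i,j}<2\omega$.

Take as advice a connected set $R$ of $\Gamma$ with $\ell$ outside neighbours. Let $X_1,\dots,X_{2k}$ be distinct such neighbours. Let $\mathcal U$ be the set of units whose boundary meets $R$. Assign each $X_i$ to one unit of $\mathcal U$ whose boundary contains it, and let $Y_U$ be the set assigned to $U$.

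With $C=4k\omega$ and $K=4C^2$, give $U\in\mathcal U$ the score
$$g_U(x)=\sum_{j=0}^1\big[x=j\text{ on all of }\partial U\cap R\big]\;K^{n-|Y_U|}\prod_{X_i\in Y_U}(K+c_{i,j}x_{X_i}).$$
This has the form of Lemma 2(a). The other units get score 0. Apply Theorem 1 with
$$\theta=|\mathcal U|K^n+K^{n-1}(k\omega+1),$$
and let $e$ be 0 everywhere.

**Polynomial.** All numbers have polynomial length.

**Correctness.** If some $U\in\mathcal U$ has score zero, Lemma 3 bounds the total by $(|\mathcal U|-1)K^n+K^{n-1}(C+\frac12)<\theta$. If all these scores are positive, then $x$ is constant on $R$, because $R$ is connected. So by Lemma 3, $T$ is predicted exactly when:

- $x$ is live on the boundaries of $\mathcal U$;
- $x$ has a constant value $j$ on $R$; and
- $\sum_ic_{i,j}x_{X_i}>k\omega$.

In particular $\pi=F$. We show that a sufficient set of size at most $k$ exists exactly when the instance is positive.

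Suppose $|I|=k$ and $\sum_{i\in I}y_i=0$. Fix the $k$ nodes $X_i$ with $i\notin I$. The sum in the third condition is then at most $k\omega$ for both values of $j$. So this set is sufficient.

Conversely, let $S$ be sufficient with $|S|\le k$. Put $I=\{i:X_i\notin S\}$, so that $|I|\ge k$. Change $e$ by setting $X_i=1$ for all $i\in I$. Sufficiency gives
$$|I|\,\omega+\sum_{i\in I}y_i\le k\omega .$$
Since $|\sum_{i\in I}y_i|<\omega$, this forces $|I|=k$ and $\sum_{i\in I}y_i\le0$. Thus $S$ consists of $k$ of the nodes $X_i$ and is disjoint from $R$. We may therefore also set all of $R$ to 1, which gives $\sum_{i\in I}y_i\ge0$. □

### 5.3.2 Algorithm

**Theorem 5.** A smallest abductive explanation can be found in time $(n+1)^{\ell}\,q^{O(t+w)}N^{O(1)}$.

*Proof.* If $\pi=T$, replace each $\lambda_U$ by its inverse. A set is then sufficient exactly when the maximum of $\prod_U\lambda_U$ over its completions is at most 1 (for $\pi=F$) or less than 1 (for $\pi=T$).

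Let $R$ be a connected set of $\Gamma$, and let $0\le j\le|R|$. Define
$$\beta(R,j)=\min_{S\subseteq R,\ |S|=j}\ \max_x\prod_{U:\ \partial U\cap R\ne\emptyset}\lambda_U(x),$$
where $x$ may differ from $e$ only on $R\setminus S$. The dynamic program of Theorem 3 computes $\beta(R,0)$.

For $j\ge1$, choose one node $X$ of $S$, and let $R_1,\dots,R_h$ be the components of $\Gamma[R\setminus\{X\}]$. A boundary is a clique, so it meets at most one $R_i$. The components can thus be optimised independently:
$$\beta(R,j)=\min_{X\in R}\ \ \prod_{U:\ \partial U\cap R=\{X\}}\lambda_U(e)\ \cdot\min_{j_1+\dots+j_h=j-1}\ \prod_{i}\beta(R_i,j_i).$$
The inner minimum is computed by adding one component at a time.

We store each value $\beta(R,j)$ once computed. A connected set $R$ is determined by one of its nodes and its at most $\ell$ outside neighbours. There are therefore at most $n(n+1)^\ell$ such sets.

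Finally, combine the components of $\Gamma$ in the same way, and multiply by the factors of the units with empty boundary. Take the least $j$ that passes the sufficiency test, and trace back the minimising choices. □

## 5.4 Finding the number of explanations, or all of them

### 5.4.1 Complexity

**Theorem 6.** On every structure, $\lfloor(n-1)/8\rfloor$ clauses embed in counting, and in listing, the explanations of either kind.

*Proof.*

**Transformation.** By Fact C, start from Subset Sum with positive numbers $a_1,\dots,a_k$ and target $A\ge1$, where $k<n$. Let $\sigma$ be its number of solutions.

Choose distinct nodes $X_0,\dots,X_k\in E^*$. Give $X_i$ weight $2a_i$ for $i\ge1$, and give $X_0$ a weight $c\in\{0,1\}$. Assign each of these nodes to one unit whose boundary contains it, which defines the sets $Y_U$.

With $K$ as in Lemma 3, use the nonnegative scores
$$g_U(x)=K^{n-|Y_U|}\prod_{X\in Y_U}(K+c_Xx_X)-K^n .$$
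For an integer $\vartheta\ge1$, let $\mathcal B(c,\vartheta)$ be the network given by Theorem 1 with threshold $K^{n-1}\vartheta$. Let $e$ be 0 everywhere, so that $\pi=F$.

**Polynomial.** All numbers have polynomial length, and we use two networks.

**Correctness.** Replacing $\bot$ by 0 never lowers a score. By Lemma 3, $E\setminus S$ is therefore insufficient exactly when the nodes $X_i$ in $S$ have total weight at least $\vartheta$.

The contrastive explanations are thus the minimal sets of weight at least $\vartheta$. In $\mathcal B(1,2A+1)$, those without $X_0$ are precisely the contrastive explanations of $\mathcal B(0,2A+1)$. Those with $X_0$ consist of $X_0$ and a solution of the Subset Sum instance. The two counts differ by $\sigma$.

The abductive explanations are the complements, within $\{X_0,\dots,X_k\}$, of the maximal sets of weight below $\vartheta$. In $\mathcal B(1,2A+1)$, the maximal sets without $X_0$ are the $\sigma$ solutions. Those with $X_0$ are precisely the maximal sets for $\mathcal B(0,2A-1)$. Again the two counts differ by $\sigma$.

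A list of explanations gives their number. □

### 5.4.2 Algorithm

**Theorem 7.** All explanations of both kinds can be listed and counted in time $2^nq^{O(t+w)}N^{O(1)}$.

*Proof.* Every explanation is a subset of $E^*$. Test each subset using Theorem 3. □

# 6 An overview of complexities

Let $\Pi$ be one of the ten problems, and let $\kappa_\Pi$ be its parameter in Table 1. An algorithm *on a class* $\mathcal C$ of structures only has to handle networks whose structure is in $\mathcal C$. Running times are measured in the input length $N$, and logarithms have base 2.

## 6.1 A bounded number of states

**Theorem 8.** Assume non-uniform ETH. Fix $q\ge3$, and let $\mathcal C$ be any class of structures. For networks with at most $q$ states per node, $\Pi$ can be solved on $\mathcal C$ in time $2^{(\log N)^{O(1)}}$ if and only if there is a constant $c$ with
$$\kappa_\Pi(\mathcal S)\le(\log\|\mathcal S\|)^c\qquad\text{for all }\mathcal S\in\mathcal C.$$
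The same holds for classification, with parameter $t$.

*Proof.* Since $w\le\ell\le n\le N$, Theorems 3, 5 and 7 give running time $N^{O(\kappa_\Pi+1)}$. This proves one direction.

For the other, Theorems 2, 4 and 6 give a constant $\delta>0$ such that $m=\lfloor\kappa_\Pi^\delta\rfloor$ clauses embed whenever $\kappa_\Pi$ is large. Suppose a quasi-polynomial algorithm exists. Compose it with the reduction and hard-wire $\mathcal S$ and the advice. This gives a circuit for $m$ clauses of size at most $2^{(\log\|\mathcal S\|)^{c'}}$, where $c'$ does not depend on $\mathcal S$.

Suppose that no constant $c$ exists. Then for every $c$, some $\mathcal S\in\mathcal C$ has $\kappa_\Pi>(\log\|\mathcal S\|)^c\ge2^c$. Its circuit has size at most $2^{\kappa_\Pi^{c'/c}}$. For large $c$ this is less than $2^{\gamma m}$, with $m$ arbitrarily large, which is a contradiction. □

The next theorem concerns the usual setting in which inference is easy.

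**Theorem 9.** Assume non-uniform ETH and fix $q\ge3$. Let the moral graphs of the structures in $\mathcal C$ have treewidth at most a constant $\tau$. Let $\Pi$ be any of the nine problems other than finding a smallest abductive explanation. For networks with at most $q$ states per node, $\Pi$ can be solved on $\mathcal C$ in polynomial time if and only if $\kappa_\Pi(\mathcal S)=O(\log\|\mathcal S\|)$ on $\mathcal C$.

*Proof.* Theorems 3 and 7 give the algorithms.

For the converse, note that $t\le\tau$. Take a tree decomposition of the moral graph. Replace each node of $Z_U$ by $\partial U$, for every unit $U$, and remove all other nodes outside $E^*$. A nonempty $Z_U$ is connected and adjacent to every node of $\partial U$. If $Z_U$ is empty, then $\partial U$ is already a clique. The result is therefore a tree decomposition of $\Gamma$, and $w+1\le(\tau+1)b$.

By Theorems 2(a) and 6, $\Omega(\kappa_\Pi)$ clauses now embed whenever $\kappa_\Pi$ is large. A polynomial algorithm gives circuits of size $\|\mathcal S\|^{O(1)}$ for these formulas. If $\kappa_\Pi/\log\|\mathcal S\|$ is unbounded, this contradicts non-uniform ETH. □

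## 6.2 An unbounded number of states

**Theorem 10.** Let $\mathcal C$ be a recursively enumerable class of structures of bounded in-degree. Allow any number of states, and write $\kappa=\max(t,w)$.

(a) If $\kappa$ is bounded on $\mathcal C$, the five problems with this parameter take polynomial time. All ten can be solved in time $f(\mathcal S)N^{O(1)}$ for a computable $f$.

(b) If $\kappa$ is unbounded on $\mathcal C$, none of the ten can be solved in time $f(\mathcal S)N^{O(1)}$ for a computable $f$, unless $\mathrm{FPT}=\mathrm W[1]$. None can be solved in time $f(\mathcal S)N^{o(\kappa/\log\kappa)}$, unless ETH fails.

*Proof.* Part (a) follows from Theorems 3 and 7, since $q\le N$.

For (b), $\kappa$ is unbounded on the structures with $\kappa=t$, or on those with $\kappa=w$. In the first case, let $\mathcal G$ consist of the graphs $M[Z_U]$ of treewidth $\kappa$ that arise from these structures. In the second case, let it consist of their graphs $\Gamma$. Either way, $\mathcal G$ is recursively enumerable and has unbounded treewidth.

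**Transformation.** Take a binary constraint satisfaction instance $I$ with graph $P\in\mathcal G$ and domain size $d_0\ge2$. Enumerate $\mathcal C$ until a structure giving $P$ appears.

In the first case put $d=d_0$. By Lemma 2(b), the number of solutions of $I$ is a score for $U$. Take $\theta=1$.

In the second case, assign each edge of $\Gamma$ to one unit whose boundary contains both its ends. Let $g_U$ be one plus the number of satisfied constraints assigned to $U$. This is a sum of at most $d=1+n^2d_0^2$ products of unary functions: a constant, and one product for each allowed pair of values of each constraint. So it is a score by Lemma 2(a). Live states outside the domain of $I$ satisfy no constraint. Let $\theta$ be the number of units plus the number of edges of $\Gamma$.

**Correctness.** In both cases, reaching $\theta$ requires the boundaries involved to be live. Some live $x$ reaches $\theta$ exactly when $I$ has a solution. Lemma 4 applies.

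**Polynomial.** The in-degree is bounded, so the network has size $f'(P)\|I\|^{O(1)}$ for a computable $f'$. Since $\kappa=\mathrm{tw}(P)$, Fact B gives both claims. □

## 6.3 Discussion

Familiar structures separate the three parameters. The hardness statements below assume non-uniform ETH and a fixed $q\ge3$.

- **Naive Bayes.** Here $t=w=\ell=0$. As the number of features grows, only counting and listing become hard.
- **Tree-augmented naive Bayes.** Here $t=0$ and $\Gamma$ is the tree on the features, so $w=1$. With at least three features, $\ell$ is the number of leaves of this tree. Smallest contrastive explanations always take polynomial time. Smallest abductive explanations take quasi-polynomial time exactly when the number of leaves is polylogarithmic.
- **One hidden node.** The structure $H\to Z\to X_1,\dots,X_n$ is a tree, but $w=n-1$. All ten problems are hard on this class.

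The last example also shows why we need $q\ge3$. If $Z$ is binary, the odds are a monotone function of $\prod_i\Pr(x_i\mid Z=1)/\Pr(x_i\mid Z=0)$. Sufficiency is then tested by optimising each factor separately, so explanations can be found in polynomial time. The same monotonicity underlies the algorithms of [2] and [8]. Theorems 8 and 9 do not extend to $q=2$.

# 7 Conclusion

We have determined, under standard complexity assumptions, which graphs allow efficient explanation of two-class Bayesian network classifiers with positive tables, once three states per node are permitted. Classification depends only on the hidden graph. Confirming and finding explanations also depends on the treewidth of the evidence graph. Smallest abductive explanations depend on its branching, and counting and listing depend on its size.

Three cases lie outside these results.

- For networks whose nodes are all binary, our algorithms apply but our lower bounds do not.
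- We measure listing in terms of the input length, and do not classify it in terms of the output length.
- Our reductions produce posteriors exponentially close to $1/2$. They do not exclude faster algorithms when a margin around the threshold is guaranteed.

# Bibliography

[1] Antonucci, A., and Zaffalon, M. Fast algorithms for robust classification with Bayesian nets. *International Journal of Approximate Reasoning 44*, 3 (2007).

[2] van ter Beek, T. *Abductive and Contrastive Explanations for Bayesian Networks and their Computational Complexity.* Master's thesis, Utrecht University, 2023.

[3] Chandrasekaran, V., Srebro, N., and Harsha, P. Complexity of inference in graphical models. In *UAI* (2008).

[4] Chekuri, C., and Chuzhoy, J. Polynomial bounds for the grid-minor theorem. *Journal of the ACM 63*, 5 (2016).

[5] Chen, H., and Mengel, S. A trichotomy in the complexity of counting answers to conjunctive queries. In *ICDT* (2015).

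[6] Chubarian, K., Joyce, J., and Turán, G. Polynomial threshold functions of bounded tree-width: some explainability and complexity aspects. arXiv:2501.08297 (2025).

[7] Cooper, M. C., and Marques-Silva, J. Tractability of explaining classifier decisions. *Artificial Intelligence 316* (2023).

[8] Fagiuoli, E., and Zaffalon, M. 2U: an exact interval propagation algorithm for polytrees with binary variables. *Artificial Intelligence 106*, 1 (1998).

[9] Garey, M. R., and Johnson, D. S. The rectilinear Steiner tree problem is NP-complete. *SIAM Journal on Applied Mathematics 32*, 4 (1977).

[10] Grohe, M. The complexity of homomorphism and constraint satisfaction problems seen from the other side. *Journal of the ACM 54*, 1 (2007).

[11] Ignatiev, A., Narodytska, N., Asher, N., and Marques-Silva, J. From contrastive to abductive explanations and back again. In *AIxIA 2020* (2021).

[12] Impagliazzo, R., Paturi, R., and Zane, F. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences 63*, 4 (2001).

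[13] Korhonen, T. A single-exponential time 2-approximation algorithm for treewidth. In *FOCS* (2021).

[14] Kwisthout, J., Bodlaender, H. L., and van der Gaag, L. C. The necessity of bounded treewidth for efficient inference in Bayesian networks. In *ECAI* (2010).

[15] Marques-Silva, J., Gerspacher, T., Cooper, M. C., Ignatiev, A., and Narodytska, N. Explaining naive Bayes and other linear classifiers with polynomial time and delay. In *NeurIPS* (2020).

[16] Marx, D. Can you beat treewidth? *Theory of Computing 6* (2010).

[17] Mauá, D. D., de Campos, C. P., Benavoli, A., and Antonucci, A. On the complexity of strong and epistemic credal networks. In *UAI* (2013).

[18] Park, J. D., and Darwiche, A. Complexity results and approximation strategies for MAP explanations. *Journal of Artificial Intelligence Research 21* (2004).

[19] Shih, A., Choi, A., and Darwiche, A. A symbolic approach to explaining Bayesian network classifiers. In *IJCAI* (2018).

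[20] Tamassia, R., and Tollis, I. G. Planar grid embedding in linear time. *IEEE Transactions on Circuits and Systems 36*, 9 (1989).

[21] Van der Gaag, L. C. On evidence absorption for belief networks. *International Journal of Approximate Reasoning 15*, 3 (1996).

[22] Zhang, Y., and Darwiche, A. Scaling the explanation of multi-class Bayesian network classifiers. arXiv:2603.14594 (2026).
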